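# The optimal convergence rate of black-box reductions from value determination to agnostic learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value determination can be reduced to agnostic learning over an arbitrary hypothesis class. This paper determines how many learning steps are needed by black-box reductions, which call an exact least-squares learner, see states only through the hypotheses it returns, and form labels by looking $j$ steps ahead. Let $\gamma$ be the discount factor and $\rho=2\gamma^j/(1+\gamma^{2j})$. For every $N$, we construct a chain and a class containing its value function on which $N$ calls leave at least a fraction $\rho^N$ of the initial error. A new algorithm matches this within a factor $\sqrt2$ whenever the class contains the value function. With one-step lookahead, nonconvexity of the class therefore squares the dependence on the horizon. For misspecified classes and $\gamma^j\ge1/2$, we determine up to constants the number of calls needed to approach the best attainable relative error. Finally, for reversible chains whose value function is in the class, the optimal rate from single transitions is exactly $\gamma$.

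## 1 Introduction

Many reinforcement learning methods estimate the value of a policy by solving a sequence of supervised learning problems. The labels for each problem combine observed rewards with the solutions to earlier problems. Each learning step can be expensive, so it is natural to ask how many are needed.

For a linear hypothesis class the question is well understood. Projecting the $j$-step backup onto the class gives a contraction with factor $\gamma^j$, and the error of its fixed point is within a factor $(1-\gamma^{2j})^{-1/2}$ of the best in the class [Tsitsiklis and Van Roy, 1997; 1999]. For one-step data, Mou *et al.* [2020] showed that this factor is optimal when samples are scarce relative to the size of the state space.

For a nonconvex class, the same iteration can oscillate or stop far from the solution. Papavassiliou and Russell [1999] overcame this with the Bridge algorithm, which sends modified targets to an agnostic learner and forms linear combinations of its answers. Their theorem relates four quantities: a relative error, an absolute error, the number of learning steps $N$, and the lookahead $j$. Their relative error bound is infinite once $\gamma^j\ge0.64$. They note that learning the convex hull of the class also converges, but regard its number of learning steps as impractical, and they propose a range of intermediate methods. This leaves open the best possible tradeoff among the four quantities.

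We determine that tradeoff for a model that includes all of these methods. A reduction may compute arbitrary labels and sample weights from the entire past and the next $j$ steps of a trajectory, provided it sees states only through hypotheses already returned. When the class contains the true value function, the optimal convergence factor per call is

$$\rho=\frac{2\gamma^j}{1+\gamma^{2j}}.$$

For example, take $\gamma=0.99$ and $j=1$. With a convex class, 69 calls halve the error. With a general class, every reduction needs more than 13,700 calls in the worst case.

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 treats misspecified classes, bounded rewards and reversible chains. Section 6 compares the results with other work. Throughout, we count learning steps and make no claims about sample complexity.

## 2 Definitions

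### 2.1 Markov chain

A fixed policy induces a Markov chain with a stationary distribution $\pi$. Let $(X_t,R_t)_{t\in\mathbb Z}$ be a stationary trajectory of states and square-integrable rewards. Norms and inner products of functions are those of $L^2(\pi)$. Define

$$r(x)=\mathbf E[R_0\mid X_0=x],\qquad PV(x)=\mathbf E[V(X_1)\mid X_0=x],\qquad TV=r+\gamma PV,$$

where $0<\gamma<1$. The *true value function* $V^*$ is the fixed point of $T$. Since $\|P\|\le1$, the operator $T^j$ is a contraction with factor $\gamma^j$. We use the abbreviations

$$\zeta=\gamma^j,\qquad L=\frac1{1-\zeta^2},\qquad \eta=\frac{1-\zeta^2}{1+\zeta^2}=\frac1{2L-1},\qquad \rho=\frac{2\zeta}{1+\zeta^2}.$$

Up to a constant, $L$ is the horizon measured in blocks of $j$ steps. Two identities will be used repeatedly:

$$\rho^2=1-\eta^2,\qquad (1+\eta)\zeta^2=1-\eta. \tag{1}$$

### 2.2 Function Approximation

Let $\mathcal H\subset L^2(\pi)$ be a hypothesis class in which nearest points exist, and let $\Pi_{\mathcal H}V$ be a point of $\mathcal H$ nearest to $V$. Write $h^*=\Pi_{\mathcal H}V^*$ and $d=\|h^*-V^*\|$. An approximation $V$ has *absolute error* $\|V-V^*\|$. It has *relative error* at most $\nu$ if $\|V-V^*\|\le\nu d$. The initial approximation is $0$, so the initial error is $\|V^*\|$.

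A *reduction with lookahead $j$* makes a sequence of calls to a learner. After receiving answers $W_1,\dots,W_n$, it chooses a square-integrable label $Z$ and a bounded weight $\omega\ge0$ with $\mathbf E\,\omega>0$. Both are measurable functions of independent randomness and the variables

$$R_t\quad(t<j),\qquad\qquad W_i(X_t)\quad(t\le j,\ i\le n). \tag{2}$$

Negative times are allowed. The learner returns

$$W_{n+1}\in\operatorname*{argmin}_{h\in\mathcal H}\ \mathbf E\big[\omega\,(h(X_0)-Z)^2\big],$$

where the expectation is over a fresh trajectory. After $N$ calls, the reduction outputs $x\mapsto F(W_1(x),\dots,W_N(x))$ for some measurable $F$.

Our lower bounds hold however the functions defining $Z$, $\omega$ and $F$ are selected. In particular, distances, risks and samples are all free. The model thus includes fitted value iteration, Bridge with any number of supports, and the convex-hull method. It excludes methods that use the raw description of a state to build features of their own.

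Our algorithms need much less. They take $\omega=1$ and learn linear combinations of functions $T^iV$, where $0\le i\le j$ and $V$ is in the span of earlier answers. The label $\sum_{t=0}^{i-1}\gamma^tR_t+\gamma^iV(X_i)$ has conditional mean $T^iV(X_0)$. One call therefore applies $\Pi_{\mathcal H}$ to any such combination.

## 3 Slow Convergence of Every Reduction

We begin with an example for one call and $j=1$. Let the state be a sequence $x=(x_0,x_1,\dots)$ of independent standard normal variables. The reward is $x_0$, and a transition deletes the first entry. Let $\mathcal H$ consist of the true value function and a decoy:

$$V^*(x)=\sum_{t\ge0}\gamma^tx_t,\qquad h(x)=\sum_{t\ge0}(-\gamma)^tx_t.$$

The first label and weight are independent of $x_1,x_2,\dots$, so the two hypotheses have the same risk and the learner may return $h$. The correlation between $h$ and $V^*$ is $(1-\gamma^2)/(1+\gamma^2)=\eta$. The best function of $h$ therefore has error $\sqrt{1-\eta^2}\,\|V^*\|=\rho\|V^*\|$.

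To continue, we need a sequence of decoys. Each must agree with $V^*$ in every direction that the reduction can test using the previous ones.

### 3.1 A Sequence of Decoys

Fix $N\ge1$ and two parameters, $\lambda\in(0,1]$ and $d\ge0$ with $d^2<1-\zeta^2$. The first serves only to break ties. The second will be the distance from $V^*$ to $\mathcal H$. Put

$$\kappa=\frac{1-\zeta^2}{\zeta^2},\qquad \tau_0=\zeta,\qquad D_0=1-\zeta^2-d^2,\qquad a_0=\sqrt{D_0}.$$

For $n=1,\dots,N$, let $s_n=\lambda\tau_{n-1}$, and let $a_n$ be the positive solution of

$$D_{n-1}-\kappa a_n^2=\frac{D_{n-1}(s_n+a_n)^2}{D_{n-1}+s_n^2}. \tag{3}$$

At $a_n=0$ the left side is the larger. It decreases without bound while the right side increases, so the solution exists and is unique. Let $D_n>0$ be the common value of the two sides, and let $\tau_n^2=\tau_{n-1}^2-a_n^2$. By induction,

$$\kappa\tau_n^2=D_n+d^2>0. \tag{4}$$

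Take $\tau_n>0$, and finally put $a_{N+1}=\tau_N$.

Let $e_{-1},e_0,\dots,e_{N+1}$ be an orthonormal basis of $\mathbb R^{N+3}$. Define

$$p_n=\sum_{i=0}^na_ie_i,\qquad v=p_{N+1}+d\,e_{-1},$$

$$g_n=p_{n-1}-s_ne_n\quad(1\le n\le N),\qquad g_{N+1}=p_{N+1}.$$

Note that $\|p_{N+1}-p_n\|=\tau_n$ and $\|v\|^2=d^2+D_0+\tau_0^2=1$. The vector $v$ will represent $V^*$, and $g_1,\dots,g_N$ will represent the decoys. Let

$$S_n=\operatorname{span}(g_1,\dots,g_n)\ \subset\ K_n=\operatorname{span}(e_{-1},\dots,e_n).$$

After $n$ calls, $S_n$ will contain the answers and $K_n$ will contain the directions that can be tested. The next lemma supplies dynamics under which a backup stays inside $K_n$.

**Lemma 1** *For $0\le n\le N$, the distance from $v$ to $S_n$ is $\tau_n/\zeta$. Moreover, there is a matrix $M$ with $\|M\|\le1$ and spectral radius less than 1 such that*

*(a) $MS_n\subset K_n$ and $M^\top K_n\subset K_n$ for $0\le n\le N$;*

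*(b) $\|Mv\|=1$, and $v-\zeta Mv$ is the orthogonal projection of $v$ onto $K_0$.*

*Proof.* We first show that $\operatorname{dist}(p_n,S_n)^2=D_n$. This holds for $n=0$. For $w\in S_{n-1}$ and real $t$,

$$p_n-w-tg_n=\big((1-t)p_{n-1}-w\big)+(a_n+ts_n)e_n.$$

Minimizing the squared norm over $w$ gives $(1-t)^2D_{n-1}+(a_n+ts_n)^2$. Its minimum over $t$ is the right side of (3), which is $D_n$.

Since $v-p_n$ is orthogonal to $p_n$ and to $S_n$, equation (4) gives

$$\operatorname{dist}(v,S_n)^2=d^2+\tau_n^2+D_n=(1+\kappa)\tau_n^2=\tau_n^2/\zeta^2.$$

Let $u_n$ be the projection of $v$ onto $S_n$ for $n\le N$, and put $u_{N+1}=v$. The subspaces are nested, so the increments $u_n-u_{n-1}$ are mutually orthogonal. By the distance formula their lengths are $a_n/\zeta$. Hence the vectors

$$f_n=\zeta(u_n-u_{n-1})/a_n\qquad(1\le n\le N+1)$$

are orthonormal, and $f_1,\dots,f_n$ form a basis of $S_n$ for $n\le N$. Define

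$$M=\sum_{n=1}^{N+1}e_nf_n^\top.$$

Then $\|M\|\le1$, $MS_n\subset K_n$, and $M^\top K_n=S_n\subset K_n$, which proves (a). Since $v=\sum_{n\ge1}a_nf_n/\zeta$, we have $\|Mv\|=\|v\|$ and $\zeta Mv=\sum_{n\ge1}a_ne_n$, which proves (b).

The matrix $M^\top$ is triangular, with diagonal entries $0$, $0$ and $\langle f_n,e_n\rangle$ for $n\ge1$. An entry of modulus 1 would force $f_n=\pm e_n$. This is impossible because $\langle v,f_n\rangle=a_n/\zeta$ whereas $\langle v,e_n\rangle=a_n$. ∎

### 3.2 The Lower Bound

We now spread one application of $M$ over $j$ transitions. The state space is $(\mathbb R^{N+3})^j$, and we identify a vector in it with the corresponding linear function of the state. Define

$$A(w_0,\dots,w_{j-1})=(Mw_{j-1},w_0,\dots,w_{j-2}),\qquad \hat w=\beta\,(w,\gamma w,\dots,\gamma^{j-1}w),$$

where $\beta\in(0,1]$ is chosen to make $w\mapsto\hat w$ an isometry. The chain is

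$$X_{t+1}=A^\top X_t+(I-A^\top A)^{1/2}\xi_t,$$

with independent standard normal vectors $\xi_t$. Since $A^j$ applies $M$ to every block, this system is stable, and its unique stationary distribution is $\pi=\mathcal N(0,I)$. On linear functions, $P$ acts as $A$ and the $\pi$-norm is the Euclidean norm.

Let the reward be $R_t=r(X_t)$, where

$$r=\hat v-\gamma A\hat v=\beta\,(v-\zeta Mv,0,\dots,0).$$

Then $V^*=\hat v$. The hypothesis class is $\mathcal H=\{h_1,\dots,h_{N+1}\}$ with $h_n=\hat g_n$. Its distance from $V^*$ is $d$, attained by $h_{N+1}$.

**Lemma 2** *Let $0\le n<N$, and suppose all answers so far lie in $\{h_1,\dots,h_n\}$. For the next call, the risk minimizer of smallest index lies in $\{h_1,\dots,h_{n+1}\}$. If $\lambda<1$, every risk minimizer does.*

*Proof.* Let $\hat K=(K_n)^j$, and split $X_0=X^\parallel+X^\perp$ along $\hat K$ and its orthogonal complement. For linear functions $w,w'$ and $t\ge0$,

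$$\mathbf E[w(X_t)w'(X_0)]=\langle A^tw,w'\rangle,\qquad \mathbf E[w(X_{-t})w'(X_0)]=\langle(A^\top)^tw,w'\rangle.$$

By Lemma 1, the subspace $\hat K$ has three properties:

- It contains $A^tr$ for $0\le t<j$, because these powers only move the block $\beta(v-\zeta Mv)\in K_0$.
- It contains $A^th_i$ for $0\le t\le j$ and $i\le n$, because every block is a multiple of $g_i$ or $Mg_i$.
- It is invariant under $A^\top$.

Thus $X^\perp$ is uncorrelated with $X^\parallel$ and with all the variables in (2). These variables are jointly Gaussian, so $X^\perp$ is independent of $(X^\parallel,Z,\omega)$.

Every $h_m$ with $m>n$ has the same projection $\hat p_n$ onto $\hat K$. Consequently

$$\mathbf E[\omega(h_m(X_0)-Z)^2]=\mathbf E[\omega(\hat p_n(X_0)-Z)^2]+\mathbf E[\omega]\,\|g_m-p_n\|^2.$$

The last squared norm is $\tau_n^2-(1-\lambda^2)\tau_{m-1}^2$ for $n<m\le N$, and $\tau_n^2$ for $m=N+1$. It is nondecreasing in $m$, and strictly increasing if $\lambda<1$. ∎

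By induction, the first $N$ answers lie in $\{h_1,\dots,h_N\}$. Under a Gaussian distribution, the best predictor of $V^*$ from these functions is linear. Lemma 1 and (4) therefore show that every output $V$ satisfies

$$\|V-V^*\|^2\ \ge\ \tau_N^2/\zeta^2\ =\ L\,(D_N+d^2). \tag{5}$$

**Theorem 1** *For every $\gamma$, $j$ and $N$, there is a stable linear Gaussian chain with $\|V^*\|=1$, a class of $N+1$ linear functions containing $V^*$, and an exact learner, such that every reduction with lookahead $j$ and $N$ calls has error at least $\rho^N$. For every $c<1$, there is also such an instance on which the error is at least $c\rho^N$ however the learner breaks ties.*

*Proof.* Take $d=0$ and $\lambda=1$, with ties broken by smallest index. Then $D_{n-1}=\kappa\tau_{n-1}^2$, and (3) becomes

$$\tau_{n-1}^2-a_n^2=\zeta^2(\tau_{n-1}+a_n)^2.$$

By (1), its solution is $a_n=\eta\tau_{n-1}$, and so $\tau_n=\rho\tau_{n-1}$. Now apply (5). For the second statement, take $\lambda<1$ close to 1 and use the continuity of $\tau_N$ in $\lambda$. ∎

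Since $1/\rho=\cosh(j\log\gamma)$ and $\log\cosh x\le x^2/2$, reducing the error by a factor $\epsilon$ requires

$$Nj^2\ \ge\ \frac{2\log(1/\epsilon)}{\log^2(1/\gamma)}.$$

For a closed convex class containing $V^*$, the condition $Nj\ge\log(1/\epsilon)/\log(1/\gamma)$ is sufficient.

## 4 The Tether Algorithm

The matching algorithm maintains two running averages. The first, $Y$, averages backed-up value functions. We can generate labels for it, but we need not be able to represent it. The second, $V$, averages hypotheses. Each new hypothesis is chosen to pull $V$ as close as possible to $Y$, so the part of a target that the learner misses is carried into later targets.

Start with $V_0=0$ and $Y_0=\frac12T^jV_0$, and repeat:

$$\begin{aligned}
Y_{n+1}&=(1-\eta)Y_n+\eta\,T^jV_n,\\
W_{n+1}&=\Pi_{\mathcal H}\Big(\frac{Y_{n+1}-(1-\eta)V_n}{\eta}\Big),\\
V_{n+1}&=(1-\eta)V_n+\eta\,W_{n+1}.
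\end{aligned}$$

Each iteration makes one call. The coefficients depend only on $\gamma^j$, and no distances or risks have to be measured.

### 4.1 Convergence of the Tether algorithm

We measure progress by the potential

$$\Psi_n=2\|Y_n+h^*-2V^*\|^2+2\|Y_n-V_n\|^2.$$

When $V^*\in\mathcal H$, its two terms measure the error of $Y_n$ and the gap between the two averages.

**Lemma 3** $\ \Psi_{n+1}\le\rho^2\Psi_n+(1-\rho^2)\,4Ld^2$.

*Proof.* Let $y,u,t,g$ denote $Y_n,V_n,T^jV_n,h^*$, each with $V^*$ subtracted. Thus $\|t\|\le\zeta\|u\|$ and $\|g\|=d$. The parallelogram law gives

$$\Psi_n=\|2y-u+g\|^2+\|u+g\|^2. \tag{6}$$

The learner's answer minimizes $\|Y_{n+1}-V_{n+1}\|$, and hence $\Psi_{n+1}$, over $\mathcal H$. Substituting $h^*$ for that answer yields

$$\Psi_{n+1}\le\|(1-\eta)(2y-u+g)+2\eta t\|^2+\|(1-\eta)(u+g)+2\eta g\|^2.$$

Apply to both terms the identity

$$\|(1-\eta)a+2\eta b\|^2=(1-\eta^2)\|a\|^2+2\eta(1+\eta)\|b\|^2-2\eta(1-\eta)\|a-b\|^2,$$

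and discard the negative part of the first. The result is

$$\Psi_{n+1}\le(1-\eta^2)\Psi_n+2\eta(1+\eta)d^2+2\eta\big[(1+\eta)\|t\|^2-(1-\eta)\|u\|^2\big].$$

By (1), the bracket is nonpositive and $1-\eta^2=\rho^2$. Finally, $2\eta(1+\eta)=4L\eta^2$. ∎

**Theorem 2** *For every chain, class and lookahead, the Tether algorithm with an exact learner satisfies*

$$\|V_N-V^*\|\le\sqrt{1+\zeta^2}\;\rho^N\|V^*\|+(1+2\sqrt L)\,d.$$

*Proof.* Put $a=\sqrt{1+\zeta^2}\,\|V^*\|$ and $b=2\sqrt L\,d$. At $n=0$ we have $2y-u=t$, so (6) gives $\sqrt{\Psi_0}\le a+\sqrt2\,d\le a+b$. By Lemma 3,

$$\Psi_N\le\rho^{2N}(a+b)^2+(1-\rho^{2N})b^2\le(\rho^Na+b)^2.$$

By (6) again, $\|V_N-V^*\|\le\sqrt{\Psi_N}+d$. ∎

**Corollary 1** *Over all instances with $V^*\in\mathcal H$ and $\|V^*\|\le1$, the smallest worst-case error of a reduction with lookahead $j$ and $N$ calls lies between $\rho^N$ and $\sqrt{1+\gamma^{2j}}\,\rho^N$.*

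The proof uses only the inequality $\|T^jV-V^*\|\le\zeta\|V-V^*\|$, so it applies to nonlinear contractions too. It also tolerates inexact learning. If every answer has excess risk at most $\xi$, then Lemma 3 gains the term $2\eta^2\xi$ and Theorem 2 gains the term $\sqrt{2\xi}$.

### 4.2 The Example Revisited

In the example that opens Section 3, suppose the first answer is the decoy $h$. Tether then sets $V_1=\eta h$, which is exactly the best function of $h$. The optimal step size is the correlation between the value function and its decoy.

Theorem 2 also applies to the first two-state example of Papavassiliou and Russell [1999], where $\gamma=0.8$ and $V^*\in\mathcal H$, but the standard iteration stops at the wrong point. Their run of Bridge uses $j=3$. Tether converges to $V^*$ with $j=1$ and $\eta=9/41$.

## 5 Extensions

### 5.1 Approaching the best relative error

For a closed convex class, the iteration $V_{n+1}=\Pi_{\mathcal H}T^jV_n$ satisfies $\|V_N-V^*\|^2\le\zeta^{2N}\|V^*\|^2+Ld^2$ (see the Appendix). Its error bound therefore approaches $\sqrt L\,d$ geometrically. For a general class the same limit can be approached, but much more slowly. The upper bound uses the following lemma, proved in the Appendix.

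**Lemma 4** *Let $k\ge3$, and let $G$ be a function for which unbiased labels are available. Then $k$ calls produce a linear combination $V'$ of hypotheses with*

$$\|V'-V^*\|^2\le\frac{\|G-V^*\|^2}{\cos^k(\pi/k)}+d^2.$$

Let $N(\delta,\epsilon)$ be the least number of calls with which a reduction with lookahead $j$ can guarantee either relative error $\sqrt{(1+\delta)L}$ or absolute error $\epsilon$. The guarantee must hold for every class, every exact learner, and every chain with $\|V^*\|\le1$.

**Theorem 3** *There is a universal constant $C$ such that, for $0<\delta\le1$ and $0<\epsilon\le1/2$,*

$$\max\Big\{\frac{\log(1/\epsilon)}{\log(1/\rho)},\ \frac{8\zeta^6L^2}{3\delta}\Big\}\ \le\ N(\delta,\epsilon)\ \le\ \frac{\log(1/\epsilon)}{\log(1/\rho)}+\frac{CL^2}{\delta}.$$

*In particular, if $\gamma^j\ge1/2$, then $N(\delta,\epsilon)=\Theta\big(L^2(\log(1/\epsilon)+1/\delta)\big)$.*

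*Proof of the lower bound.* The first term follows from Theorem 1. For the second, use the construction of Section 3 with $\lambda=1$ and $d^2=1/(4L)$, so that $D_0=3d^2$. By (5), the absolute error exceeds $1/2$. The reduction must therefore meet the relative bound, and by (5) this requires $D_N\le\delta d^2$.

By (4), $\kappa s_n^2=D_{n-1}+d^2$. Since $D_n<D_{n-1}$, equation (3) gives $2s_na_n<D_{n-1}$. Hence

$$D_{n-1}-D_n=\kappa a_n^2\le\frac{\kappa^2D_{n-1}^2}{4d^2},\qquad \frac{D_n}{D_{n-1}}\ge\frac{s_n^2}{D_{n-1}+s_n^2}\ge\zeta^2.$$

Together these imply

$$\frac{d^2}{D_n}-\frac{d^2}{D_{n-1}}\le\frac{\kappa^2}{4\zeta^2}=\frac1{4\zeta^6L^2}.$$

Summing over $n$ gives $1/\delta\le1/3+N/(4\zeta^6L^2)$, and the bound follows from $\delta\le1$.

*Proof of the upper bound.* Run Tether for $\lceil\log(4/(\epsilon\sqrt\delta))/\log(1/\rho)\rceil$ iterations. This is within the budget because $\log(1/\rho)\ge\eta^2/2\ge1/(8L^2)$. By Theorem 2, the error $E$ then satisfies $E^2\le\delta\epsilon^2/4+18Ld^2$.

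Next run stages with $y=1,\frac12,\frac14,\dots$, ending with the first stage in which $y\le\delta/4$. A stage repeats the following step $\lceil6L\rceil$ times: replace $V$ by the result of Lemma 4 with $G=T^jV$ and $k=\lceil10L/y\rceil$. Together the stages use $O(L^2/\delta)$ calls.

Put $\alpha=1-1/((1+y)L)$. We have $\cos^k(\pi/k)\ge1-5/k\ge1-y/(2L)$, so

$$\alpha\cos^k(\pi/k)\ge\alpha-\frac{y}{2L}\ge\zeta^2.$$

Each step therefore replaces $E^2$ by at most $\alpha E^2+d^2$. This map has fixed point $(1+y)Ld^2$, and $\alpha^{\lceil6L\rceil}\le e^{-3}<1/16$. Thus a stage that begins with $E^2\le\delta\epsilon^2/4+(1+17y)Ld^2$ ends with $E^2\le\delta\epsilon^2/4+(1+2y)Ld^2$. By induction, the final error satisfies

$$E^2\le\delta\epsilon^2/4+(1+\delta/2)Ld^2.$$

If $Ld^2\ge\epsilon^2/2$, this is at most $(1+\delta)Ld^2$. Otherwise it is at most $\epsilon^2$.

For the last assertion, $\zeta\ge1/2$ gives $\eta\le3/5$, and so $\log(1/\rho)\le\eta^2\le1/L^2$. ∎

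### 5.2 Bounded rewards

Papavassiliou and Russell assume bounded rewards, whereas our hard instance has Gaussian rewards. The optimal rate is the same under their assumption.

**Corollary 2** *Fix $\gamma$, $j$ and $\nu>\sqrt L$. Consider reductions with lookahead $j$ that guarantee relative error $\nu$ or absolute error $\epsilon_0$ for all classes, exact learners, and chains with rewards in $[-1,1]$. As $\epsilon_0\to0$, the least possible number of calls is*

$$(1+o(1))\,\frac{\log(1/\epsilon_0)}{\log(1/\rho)}.$$

*Proof.* Since $\|V^*\|\le1/(1-\gamma)$, the upper bound follows from Theorem 3 by rescaling.

For the lower bound, let $m=2\sqrt{\log(\nu/((1-\gamma)\epsilon_0))}$, which exceeds 1 for small $\epsilon_0$. Divide the rewards and hypotheses of Theorem 1 by $m$, and then clip the rewards to $[-1,1]$. The clipped rewards are functions of the original ones, so Lemma 2 still applies. The output is therefore at distance at least $\rho^N/m$ from the unclipped value function.

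By Lemma 1(b), $\|r\|\le1$. A standard normal variable $\xi$ satisfies $\mathbf E(|\xi|-m)_+^2\le e^{-m^2/2}$. Hence clipping moves the value function by at most $e^{-m^2/4}/(1-\gamma)=\epsilon_0/\nu$.

In particular, the new instance has $d\le\epsilon_0/\nu$, so either guarantee implies absolute error at most $\epsilon_0$. It follows that $\rho^N/m\le2\epsilon_0$. Since $\log m=o(\log(1/\epsilon_0))$, this proves the claim. ∎

### 5.3 Reversible chains

Suppose the chain is reversible with respect to $\pi$, so that $P$ is self-adjoint. The past is now as informative as the future. In this subsection we therefore restrict (2) to rewards with $|t|<j$ and hypothesis values with $|t|\le j$. Let $C_j$ be the Chebyshev polynomial of degree $j$, and put $\sigma=1/C_j(1/\gamma)$.

**Theorem 4** *Over reversible instances with $V^*\in\mathcal H$ and $\|V^*\|\le1$, the smallest worst-case error of such a reduction with $N\ge1$ calls lies between $\sigma^N$ and $2\sigma^N/(1-\sigma)$.*

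*Proof of the lower bound.* Choose $q\in(0,1)$ with $\gamma=2q/(1+q^2)$. The identity $C_j((q+q^{-1})/2)=(q^j+q^{-j})/2$ gives $\sigma=2q^j/(1+q^{2j})$. Take the instance of Theorem 1 for discount factor $q$, with reward $r$ and value function $\hat v$.

A state of the new chain is an entire stationary trajectory $(x_t)_{t\in\mathbb Z}$ of that instance. A transition shifts it left or right with equal probability. This chain is reversible with respect to the law of the trajectory. Hypotheses are evaluated at $x_0$, and the reward is

$$\frac{r(x_0)-q\,r(x_{-1})}{1+q^2}.$$

By Lemma 1(b), $\|A\hat v\|=\|\hat v\|$, so $\hat v(x_{t+1})=(A\hat v)(x_t)$ almost surely. Hence $r(x_t)=\hat v(x_t)-q\hat v(x_{t+1})$, and the new reward equals

$$\hat v(x_0)-\frac\gamma2\big(\hat v(x_1)+\hat v(x_{-1})\big).$$

The new value function, with discount factor $\gamma$, is therefore $\hat v(x_0)$.

In $|t|$ transitions the trajectory shifts by at most $|t|$ places, and the shifts are independent of it. Every permitted label and weight is thus also permitted on the original instance. Theorem 1 gives error at least $\sigma^N$.

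*Proof of the upper bound.* Let $Q=C_j(P)$, which is self-adjoint with $\|Q\|\le1$. Write $\sigma C_j(x)=\sum_{i=0}^jc_i(\gamma x)^i$ and define $\tilde T=\sum_ic_iT^i$. Since $\sum_ic_i=1$, we have $\tilde TV-V^*=\sigma Q(V-V^*)$. Starting from $U_0^+=U_0^-=0$, iterate

$$W_{n+1}=\Pi_{\mathcal H}\Big(\frac{\tilde TU_n^+-\sigma U_n^+}{2(1-\sigma)}+\frac{\tilde TU_n^-+\sigma U_n^-}{2(1+\sigma)}\Big),\qquad U_{n+1}^\pm=\pm\sigma U_n^\pm+(1\mp\sigma)W_{n+1}.$$

Put $u_n^\pm=(U_n^\pm-V^*)/(1\mp\sigma)$, and define

$$\Phi_n=\langle u_n^+,(I-Q)u_n^+\rangle+\langle u_n^-,(I+Q)u_n^-\rangle,\qquad z=\frac\sigma2\big((I+Q)u_n^--(I-Q)u_n^+\big).$$

The target passed to the learner equals $V^*+z$. Since $V^*\in\mathcal H$, the error $e=W_{n+1}-V^*$ satisfies $\|e-z\|\le\|z\|$. Substituting $u_{n+1}^\pm=\pm\sigma u_n^\pm+e$ gives

$$\Phi_{n+1}=\sigma^2\Phi_n+2\|e-z\|^2-2\|z\|^2\le\sigma^2\Phi_n.$$

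The operators $I\pm Q$ are positive semidefinite and sum to $2I$. The Cauchy–Schwarz inequality therefore gives $\|e\|\le2\|z\|\le\sigma\sqrt{2\Phi_n}$. Also $\Phi_0\le2/(1-\sigma)^2$. Hence $\|W_N-V^*\|\le2\sigma^N/(1-\sigma)$. ∎

For $j=1$ we have $\sigma=\gamma$. Without function approximation, reversibility allows momentum methods to improve the horizon dependence of value iteration from $1/(1-\gamma)$ to its square root [Goyal and Grand-Clément, 2019]. In our model, a nonconvex class cancels this gain exactly.

## 6 Other Approaches

### 6.1 Alternatives

The closest earlier work is that of Papavassiliou and Russell [1999]. From it we take the problem, the form of the guarantee, and the idea of learning modified targets and combining the answers. Their convex-hull method, built on [Lee *et al.*, 1995], already indicates that a general class can match the relative error of a convex one. Our contribution is the optimal number of calls.

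Krylov–Bellman boosting [Xia and Wainwright, 2022] has faster guarantees for reversible chains, under the assumption that every Bellman residual is fitted accurately. With population-level regression it is a reduction in our sense. Theorem 4 shows that assuming only $V^*\in\mathcal H$ cannot give it a worst-case rate better than $\gamma$. Golowich *et al.* [2024] prove a different limitation of regression oracles, which concerns exploration.

Revealing one direction per call is the classical lower bound technique of Nemirovski and Yudin [1983]. Goyal and Grand-Clément [2019] prove a lower bound at the rate of value iteration for first-order methods with exact backups. Lower bounds are also known for convex minimization with a linear optimization oracle [Jaggi, 2013; Lan, 2013; Grimmer and Liu, 2026]. Garber [2026] shows that deterministic minimization with a sparse projection oracle can require a number of calls linear in the condition number, a loss of acceleration similar to that in Theorem 4. These minimization results do not give the quadratic horizon dependence or the exact rates found here.

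The ingredients of Tether also have precedents. Its hypothesis update is a relaxed greedy step [Jones, 1992; Lee *et al.*, 1995] aimed at a moving target. Carrying fitting errors forward appears in herding [Welling, 2009] and in error feedback [Seide *et al.*, 2014]. Backing up a slowly moving average resembles the use of target networks [Lillicrap *et al.*, 2016]. Our potentials follow the quadratic-constraint view of algorithms in [Lessard *et al.*, 2016], and $\tilde T$ is a Chebyshev semi-iteration [Golub and Varga, 1961].

### 6.2 New Directions

The hard chain has dimension $j(N+3)$, so faster convergence in a fixed dimension is not excluded. Nor do the lower bounds cover methods that exploit the internal structure of the class or of the states. The exact constant in Corollary 1 remains open. Finally, Tether's labels contain coefficients of order $L$, and it would be useful to know whether the optimal number of calls is compatible with the optimal number of samples.

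## 7 Conclusion

We have found how far the Bridge guarantee can be improved by any black-box reduction to exact agnostic learning. When the class contains the value function, the best convergence factor per call is $2\gamma^j/(1+\gamma^{2j})$, and two running averages attain it. Additional supports, nonlinear labels, reweighting and unlimited memory of the past cannot improve it. When $\gamma^j\ge1/2$, dropping convexity raises the horizon dependence from $L$ to $L^2$. It also raises the cost of approaching the best relative error from logarithmic to linear in $1/\delta$.

## References

[Garber, 2026] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[Golowich *et al.*, 2024] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

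[Golub and Varga, 1961] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3, 1961.

[Goyal and Grand-Clément, 2019] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963, 2019.

[Grimmer and Liu, 2026] B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

[Jaggi, 2013] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[Jones, 1992] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1), 1992.

[Lan, 2013] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

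[Lee *et al.*, 1995] W. S. Lee, P. L. Bartlett, and R. C. Williamson. On efficient agnostic learning of linear combinations of basis functions. In *COLT*, 1995.

[Lessard *et al.*, 2016] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

[Lillicrap *et al.*, 2016] T. P. Lillicrap *et al.* Continuous control with deep reinforcement learning. In *ICLR*, 2016.

[Mou *et al.*, 2020] W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

[Nemirovski and Yudin, 1983] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Papavassiliou and Russell, 1999] V. A. Papavassiliou and S. Russell. Convergence of reinforcement learning with general function approximators. In *IJCAI*, 1999.

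[Seide *et al.*, 2014] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

[Tsitsiklis and Van Roy, 1997] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

[Tsitsiklis and Van Roy, 1999] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44(10), 1999.

[Welling, 2009] M. Welling. Herding dynamical weights to learn. In *ICML*, 2009.

[Xia and Wainwright, 2022] E. Xia and M. J. Wainwright. Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377, 2022.

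## A Detailed Refinement Procedure

This appendix gives the procedure of Lemma 4 and its proof. Let $\phi=\pi/k$, $c=\cos^k\phi$ and $\mu=1/(1+c)$. Define points on a plane spiral, and the steps between them, by

$$z_i=\mu\cos^i\!\phi\,(\cos i\phi,\ \sin i\phi)\quad(0\le i\le k),\qquad b_i=z_{i-1}-z_i\quad(1\le i\le k).$$

Then $z_0=(\mu,0)$, $z_k=(-c\mu,0)$ and $b_i\cdot z_i=0$. Hence

$$\sum_ib_i=(1,0),\qquad \sum_i|b_i|^2=|z_0|^2-|z_k|^2=\mu^2(1-c^2).$$

For $i=1,\dots,k$, compute

$$W_i=\Pi_{\mathcal H}\Big(G-\sum_{l<i}\frac{b_l\cdot b_i}{|b_i|^2}(W_l-G)\Big).$$

Return $V'=\sum_ib_{i,1}W_i$, where $b_{i,1}$ is the first coordinate of $b_i$.

*Proof of Lemma 4.* Consider the $\mathbb R^2$-valued functions $B_i=\sum_{l\le i}b_l(W_l-G)$. Given $B_{i-1}$, the answer $W_i$ minimizes $\|B_i\|$ over $\mathcal H$. Comparing it with $h^*$, and writing $w=h^*-G$, we obtain

$$\|B_i\|^2\le\|B_{i-1}\|^2+|b_i|^2\|w\|^2+2\sum_{l<i}(b_l\cdot b_i)\langle W_l-G,w\rangle.$$

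Sum over $i$, using $\sum_{i>l}b_l\cdot b_i=b_l\cdot(z_l-z_k)=c\mu\,b_{l,1}$. The first coordinate of $B_k$ is $V'-G$, so

$$\|V'-G\|^2\le\mu^2(1-c^2)\|w\|^2+2c\mu\langle V'-G,w\rangle.$$

Completing the square gives

$$\|V'-\mu(G+ch^*)\|\le\mu\|h^*-G\|. \tag{7}$$

Let $t=G-V^*$ and $g=h^*-V^*$. The triangle and Cauchy–Schwarz inequalities now yield

$$\begin{aligned}
\|V'-V^*\|^2&\le\mu^2\big(\|t+cg\|+\|g-t\|\big)^2\\
&\le\mu^2(1+1/c)\big(\|t+cg\|^2+c\|g-t\|^2\big)\\
&=\|t\|^2/c+d^2.\qquad∎
\end{aligned}$$

If $\mathcal H$ is closed and convex, the single answer $V'=\Pi_{\mathcal H}G$ satisfies $\langle G-V',h^*-V'\rangle\le0$. This is (7) with $c=1$ and $\mu=1/2$. Taking $G=T^jV$ and iterating gives the convex bound quoted in Section 5.1.
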